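# Closing the Gap in Self-Enforcing Privacy for Mechanisms with Computable Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pollster posts a bond that it loses if it leaks its respondents' data. Which publications can be made to cost it the bond? Golle, McSherry, and Mironov punish releases that expose individual bits and protect releases that are differentially private. They leave open the gap between these two classes.

We close this gap, in a model with ideal uniform baits, for honest pollsters whose mechanisms have efficiently computable likelihoods. In our scheme an accusation is an arbitrary circuit and the defense is a random walk. An honest $\epsilon$-differentially private pollster is convicted with probability at most $\beta$, and its defense takes expected time polynomial in $\log(1/\beta)$ and the other parameters. For every release whatsoever, either a polynomial-size bounty hunter wins the bond with noticeable probability, or the release is computationally safe: on the baits, its posteriors are indistinguishable from those allowed by $\epsilon$-differential privacy, up to a density factor of about $1/\beta$. There is no loss in $\epsilon$. The worst-case length of a trial is proportional to $1/\beta$, and we prove that this is necessary when accusations are black boxes.

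Key Words and Phrases: privacy, data collection, differential privacy, auditing, reversible Markov chains

## 1. INTRODUCTION

Golle et al. [2008] proposed a way for an untrusted pollster to make its privacy promises credible. *Bounty hunters* hide among the respondents and submit *baits*, which are encrypted random bits whose values the hunters themselves do not know. A hunter who later guesses many baits correctly has proved a leak, and collects a bond. Differentially private releases do not enable such guesses, so the pollster can still publish statistics.

Many harmful releases do not enable such guesses either. Parities of the data, or a hash of it, can leave every single bit unpredictable while disclosing a great deal to a reader with side information. Golle et al. [2008, Section 2.1] point out this gap. They leave open whether privacy can be defined and enforced so that every publication is either safe or useful to a bounty hunter.

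We give a scheme with this property. The hunter may allege any efficiently checkable fact about her $n$ baits. We measure such a fact by its *capacity*, the largest probability it can have under a posterior allowed by $\epsilon$-differential privacy. For an error level $\beta$ and a tolerance $\eta$, we prove the following.

1. A pollster running an $\epsilon$-differentially private mechanism with a computable likelihood is convicted with probability at most $\beta$. Its defense takes expected polynomial time, even for exponentially small $\beta$ (Theorem 3.1).
2. A true accusation of capacity at most $(1-\eta)\beta$ convicts any pollster with overwhelming probability (Theorem 4.3). No rule that protects all private mechanisms and treats the answers 0 and 1 alike can push this threshold appreciably past $\beta$ (Proposition 6.1).
3. A release that can be efficiently distinguished from safe ones, with advantage $\delta$, lets a polynomial-size hunter win with probability about $\delta$ (Theorem 5.1).
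4. With black-box accusations, worst-case time $\Omega(1/\beta)$ is necessary. If extremely lossy functions exist, no scheme with strict polynomial time and negligible error punishes even the publication of an injective hash of the baits (Theorem 6.2).

Several restrictions should be kept in mind. We treat baits as an ideal primitive and analyze one indictment. Safety is a statement about uniformly random bits, and allows about $\log_2(1/\beta)$ bits beyond differential privacy. The hunter in item 3 is nonuniform. Finally, a guilty pollster can delay the verdict for as long as it is willing to keep computing, up to the worst-case bound.

### 1.1 Overview of Earlier Work

The closest scheme is the interactive indictment of Golle et al. [2008, Section 5], whose evidence is a list of guessed bits. The same test is the basis of one-run privacy auditing, where Steinke et al. [2023] gave it a tight analysis for pure differential privacy.

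Keinan et al. [2025] characterize the efficacy of such guessing audits. They identify interference between records, as in a parity, as the main obstacle, and mitigate it by letting the auditor guess adaptively. Xiang et al. [2025] also study interference, and Dagréou et al. [2026] design canaries to reduce it. These audits are sound, in that failing one is evidence against privacy. We know of no published audit for which passing implies that an arbitrary release is close to a private one. Section 6.1 shows that our scheme convicts whenever an efficient guessing audit reliably does, at a constant-factor cost in $\beta$.

Verifiable differential privacy [Biswas and Cormode 2022; Bell et al. 2024] certifies that an official output was computed correctly. It does not address what else the pollster discloses. Property testers for privacy [Dixit et al. 2013; Gilbert and McMillan 2018] query the mechanism on many data sets, whereas a bounty hunter sees one leak from one data set.

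### 1.2 Overview of Our Techniques

If accusations are arbitrary, the judge must decide whether a true accusation is surprising. This is an optimization over distributions on $2^n$ points, so we ask the pollster for help. The pollster supplies a weight function, which it claims is the likelihood of its release. A reversible walk for these weights starts at the true baits. The pollster is acquitted if the walk often satisfies the accusation.

For an honest pollster the true baits are a stationary starting point. The walk therefore need not mix, which matters because posterior sampling may be intractable. This idea comes from the Monte Carlo tests of Besag and Clifford [1989; 1991].

The main work concerns a dishonest pollster. Its weights are chosen after the accusation and checked only along the walk, and the walk may be far from stationary. We prove that many visits to a set nevertheless certify that the set has large capacity. The key step converts local privacy constraints into a global one, with error linear in the total violation.

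That step follows the dimension-by-dimension repair used in property testing [Goldreich et al. 2000; Jha and Raskhodnikova 2013], together with an observation of Crandall and Tartar [1980]. The tail bound uses a tilted transition operator, as in Gillman [1998], but needs no spectral gap. Verification by a random walk also appears in Bravyi and Terhal [2009]. The final dichotomy uses the minimax method of Barak et al. [2003]; Mironov et al. [2009] use related arguments for computational differential privacy.

### 1.3 Article Outline

Section 2 gives the model. Section 3 describes the scheme and treats honest pollsters, and Section 4 treats dishonest ones. Section 5 proves the dichotomy, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. MODEL

There is a pollster, a bounty hunter, and a judge. The judge holds no secrets. It performs public checks and supplies public random coins, which may come from a beacon or from coin tossing.

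We write $u^i$ for $u\in\{0,1\}^n$ with bit $i$ flipped, and $t_+=\max(t,0)$. Throughout, $\epsilon\ge0$ and $e^\epsilon$ is rational.

### 2.1 Baits

The pollster's data consist of the hunter's baits $y\in\{0,1\}^n$ and the remaining records $x$. We assume that:

- $y$ is uniform, and independent of $x$ and of everything the hunter knows before the release;
- the pollster cannot tell baits from other submissions; and
- at an indictment, the hunter can prove which positions are her baits, and the pollster is bound to their values.

These are the properties that the submission protocol of Golle et al. [2008, Section 5] is designed to provide. We change only the indictment.

### 2.2 Differential Privacy

Let $z$ be a discrete transcript of queries and answers. Let $L_z(v)$ be the probability that the pollster, holding data $v$, gives these answers to these queries. The mechanism is *$\epsilon$-differentially private* [Dwork et al. 2006] if $L_z(v)\le e^\epsilon L_z(v')$ for every $z$ and all $v,v'$ that differ in one record.

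*Definition 2.1.* A function $\rho:\{0,1\}^n\to[0,\infty)$ is *$\epsilon$-smooth* if $\rho(u)\le e^\epsilon\rho(u^i)$ for all $u$ and $i$.

Conditioned on $x$ and the hunter's view, the law of $y$ is proportional to $L_z(x,\cdot)$ by Bayes' rule. For a private mechanism this law is $\epsilon$-smooth, as McGregor et al. [2010] observed in the language of strong Santha–Vazirani sources.

*Definition 2.2.* A mechanism is *explicit* if, from $z$, $x$, and the bait positions, one can compute in polynomial time a circuit $w:\{0,1\}^n\to\mathbb Q_{>0}$ proportional to $L_z(x,\cdot)$. A pollster is *honest* if all that it discloses is the output of an explicit $\epsilon$-differentially private mechanism.

For example, suppose that adaptively chosen counting queries $q_j$ are answered with two-sided geometric noise, with each $e^{\epsilon_j}$ rational. Then
$$w(u)=\prod_j e^{-\epsilon_j|z_j-q_j(x,u)|}.$$
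Randomized response with rational bias is also explicit, and so is any adaptive composition of explicit mechanisms. Postprocessing is covered, since we may give the hunter the unprocessed output.

### 2.3 Capacity of an Accusation

*Definition 2.3.* An *accusation* is a set $A\subseteq\{0,1\}^n$, given by a circuit. It is *true* if $y\in A$. Its *capacity* is
$$\operatorname{cap}(A)=\max\{\nu(A):\nu\text{ is an }\epsilon\text{-smooth probability distribution}\}.$$

Under a smooth distribution, a bit takes a given value with probability at most $p_\epsilon=e^\epsilon/(1+e^\epsilon)$, even conditioned on any of the other bits. An affine subspace of codimension $t$ determines $t$ coordinates from the rest, so its capacity is at most $p_\epsilon^t$. In particular, a single point has capacity at most $p_\epsilon^n$.

As an illustration, let every record be a bait. Suppose the pollster publishes $n/2$ independent parities whose span contains no unit vector. Each bit remains uniform, so there is no privacy breach in the sense of Golle et al. [2008, Definition 2.1]. Yet a reader who knows a suitable half of the records learns the other half. The parities themselves form a true accusation of capacity at most $p_\epsilon^{n/2}$.

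### 2.4 Defining Safety

Fix any pollster and any way for the hunter to gather information. Let $Y$ denote the baits and $Z\in\{0,1\}^m$ her resulting view.

*Definition 2.4.* The release is *$(\epsilon,K)$-safe against size $s$ with error $\delta$* if there is a random variable $Y'$, jointly distributed with $Z$, such that:

1. for every $z$ in the support of $Z$, some $\epsilon$-smooth distribution $\nu_z$ satisfies $\Pr[Y'=u\mid Z=z]\le K\nu_z(u)$ for all $u$; and
2. no circuit of size $s$ distinguishes $(Y,Z)$ from $(Y',Z)$ with advantage greater than $\delta$.

A computational definition is needed, because no efficient hunter can use an encryption of the data under a discarded key.

Condition 1 has an operational meaning. Relabel the two answers at each position by a public uniform mask $\Sigma$. The data $V=Y'\oplus\Sigma$ are then uniform, and
$$\Pr[Z=z,\Sigma=\sigma\mid V=v]\;\le\;K\cdot\Pr[Z=z]\,\nu_z(v\oplus\sigma).$$
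The right side is $K$ times the output law of an $\epsilon$-differentially private mechanism on $v$. By rejection sampling, the relabeled release can be produced by choosing one of $K$ runs of that mechanism, on average.

## 3. A SCHEME WITH A RANDOM-WALK DEFENSE

We first describe the trial as if it were conducted in the open. Section 3.5 hides the pollster's data.

### 3.1 Setup

The public parameters are $\epsilon$, a level $\beta=2^{-k}$ with integer $k\ge1$, a tolerance $\eta\in(0,1)$, and a security parameter $\lambda$. Let $R$ be the least power of two satisfying
$$R\;\ge\;16\,n^2\eta^{-2}\big((1+\epsilon)n+\lambda+k\big),\tag{1}$$
and let $T=R/\beta$.

### 3.2 Accusing the Pollster

The hunter identifies her baits and submits an accusation $A$. If $y\notin A$, the pollster is acquitted.

### 3.3 Defending the Pollster

If $y\in A$, the pollster submits a circuit $w:\{0,1\}^n\to\mathbb Q_{>0}$. An honest pollster uses the circuit of Definition 2.2. A point $u$ is *regular* if
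$$e^{-\epsilon}\le w(u^i)/w(u)\le e^\epsilon\ \text{ for all }i,\qquad\text{and}\qquad w(u)\le e^{\epsilon n}w(y).$$

A *step* from $u$ picks a uniform index $i$ and moves to $u^i$ with probability $w(u^i)/(w(u)+w(u^i))$. Otherwise it stays at $u$. The transition matrix $P$ satisfies $w(u)P(u,u')=w(u')P(u',u)$.

After $w$ is fixed, the judge's coins are used to grow a path. The path begins as the single point $y$, called its *origin*. For stages $j=1,\dots,\log_2T$:

1. A fair coin selects the left or the right end of the path.
2. The path is extended from that end by $2^{j-1}$ steps. It now has $2^j$ points.
3. If any point of the path is irregular, the pollster is convicted.
4. Otherwise, if more than $R$ of its points lie in $A$, counted with multiplicity, the pollster is acquitted.

The pollster carries out the computation. It is convicted if it abandons the trial, or if the last stage ends without acquittal. Each point costs one evaluation of $A$ and $n+1$ evaluations of $w$.

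### 3.4 Security for an Honest Pollster

**THEOREM 3.1.** *Against any hunter, an honest pollster is convicted with probability at most $\beta$. The expected number of steps is at most $(k+1)R$.*

**PROOF.** Condition on $x$ and the hunter's view, including her coins. This fixes $A$ and $w$, and $y$ has law $\pi\propto w$. Since $w$ is $\epsilon$-smooth, every point is regular.

Imagine that the path grows through all stages regardless of the verdict. After stage $j$, the number $I$ of points to the left of the origin is uniform in $\{0,\dots,2^j-1\}$, because its binary digits are the direction coins. By reversibility, the probability of a path $(u_0,\dots,u_{2^j-1})$ given $I$ is
$$\pi(u_0)\prod_{t=1}^{2^j-1}P(u_{t-1},u_t).$$
This does not depend on $I$, so $I$ is independent of the path. Let $N_j$ be the number of its points in $A$. Then
$$\Pr[y\in A\text{ and }N_j\le R]=\mathbb E\big[2^{-j}N_j\,\mathbf 1\{N_j\le R\}\big]\le R/2^j.$$

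Taking $2^j=T$ gives the first claim. Stage $j$ has $2^{j-1}$ steps and is reached with probability at most $\min(1,R/2^{j-1})$. The stages with $2^j\le R$ have fewer than $R$ steps in total. Each of the other $k$ stages contributes at most $R$ in expectation. □

### 3.5 Keeping the Trial Private

The circuit $w$ depends on real respondents' data and should not be revealed. Standard tools hide it [Goldreich et al. 1987]. The pollster commits to $w$ and leaves $y$ unopened. Before each stage it commits to a random pad, and the walk uses the XOR of this pad with the judge's coins. At a stage $J$ of its choice, the pollster proves the following statement in zero knowledge:

> Either $y\notin A$, or the current path has only regular points and more than $R$ points in $A$.

We treat the commitments and proofs as ideal. This variant acquits only if the open trial with the same walk would acquit. It reveals only $J$ and the verdict.

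The stopping stage could still leak information, and the honest pollster prevents this as follows. It runs the walk whether or not $y\in A$, and privately gives each point of the path an independent uniform mark in $[0,1]$. It ranks points in $A$ above the others and breaks ties by mark. It stops at the first stage $J$ at which the origin is not among the top $R$ points. If there is no such stage, it concedes.

**PROPOSITION 3.2.** *With this stopping rule, the bounds of Theorem 3.1 still hold. The stopping stage and the verdict are independent of $x$ and the hunter's earlier view.*

**PROOF.** At stage $J$, at least $R$ points outrank the origin. If $y\in A$, all of them lie in $A$. The statement to be proved is therefore true.

Condition as in Theorem 3.1. The origin's position is uniform given the path and its marks, so its rank is uniform. Its rank can only worsen as the path grows. Hence $\Pr[J>j]=\min(1,R/2^j)$ exactly, whatever the conditioning. Both bounds follow as before. □

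## 4. SECURITY AGAINST A DISHONEST POLLSTER

Now $w$ is an arbitrary positive function. We begin by showing that a function which is nearly smooth along the edges is close to a smooth one. For $a\ge1$, define
$$D_i(\rho)=\sum_u\big(\rho(u)-a\rho(u^i)\big)_+ .$$

**LEMMA 4.1.** *For every $\rho:\{0,1\}^n\to[0,\infty)$ there is a $(\ln a)$-smooth $\rho^*$ of the same total mass such that*
$$\sum_u\big(\rho(u)-\rho^*(u)\big)_+\;\le\;\frac1{1+a}\sum_{i=1}^nD_i(\rho).$$

**PROOF.** For nonnegative $f$, put $b=f(u)+f(u^i)$ and
$$(F_if)(u)=\operatorname{median}\Big\{\frac b{1+a},\ f(u),\ \frac{ab}{1+a}\Big\}.$$
On an edge in direction $i$ with $f(u)>af(u^i)$, this moves mass $(f(u)-af(u^i))/(1+a)$ from $u$ to $u^i$. It leaves the other edges in that direction unchanged. Thus $F_i$ preserves total mass, $D_i(F_if)=0$, and
$$\sum_u(f-F_if)_+(u)=D_i(f)/(1+a).$$

All three arguments of the median are nondecreasing in $f$, so $F_i$ preserves pointwise order. Together with preservation of mass, this gives, for all nonnegative $f$ and $f'$,
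$$\sum(F_if-F_if')_+\;\le\;\sum\big(F_i\max(f,f')-F_if'\big)\;=\;\sum(f-f')_+ .$$
Take $f'(u)=af(u^j)$ with $j\ne i$. The map $F_i$ commutes with positive scaling and with flipping bit $j$. The inequality therefore says that $D_j(F_if)\le D_j(f)$.

Let $\rho^*=F_n\cdots F_1\rho$. Each $D_i$ vanishes once $F_i$ is applied and stays zero afterwards, so $\rho^*$ is smooth. The application of $F_i$ moves mass at most $D_i(\rho)/(1+a)$. Summing over $i$ proves the lemma. □

Let $G$ be the set of regular points, and let $\langle f,g\rangle=\sum_uw(u)f(u)g(u)$, with associated norm $\|\cdot\|$. The Dirichlet form of the walk is
$$\mathcal E(g)=\|g\|^2-\langle g,Pg\rangle=\sum_{\{u,u'\}}w(u)P(u,u')\big(g(u)-g(u')\big)^2,$$
where the sum is over unordered edges of the cube. Put
$$\theta=\frac\eta{4n^2},\qquad \kappa=e^{\eta/2}\operatorname{cap}(A).$$

**LEMMA 4.2.** *Every $g\ge0$ that vanishes outside $G$ satisfies*
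$$\sum_{u\in A}w(u)g(u)^2\;\le\;\kappa\|g\|^2+\mathcal E(g)/\theta .$$

**PROOF.** Assume $g\ne0$. Let $c=1+\eta/(2n)$, $a=ce^\epsilon$, and $\rho=wg^2$. Maximizing over $t$ shows that $(t+d)^2-ct^2\le\frac c{c-1}d^2$ for all real $t$ and $d$.

Suppose that $\rho(u)>a\rho(u^i)$. Then $u\in G$, so $e^\epsilon w(u^i)\ge w(u)$ and $P(u,u^i)\ge1/(n(1+e^\epsilon))$. It follows that
$$\begin{aligned}\rho(u)-a\rho(u^i)&\le w(u)\big(g(u)^2-c\,g(u^i)^2\big)\\&\le\frac c{c-1}\,n(1+e^\epsilon)\,w(u)P(u,u^i)\big(g(u)-g(u^i)\big)^2.\end{aligned}$$
At most one orientation of each edge contributes, and so
$$\frac1{1+a}\sum_iD_i(\rho)\le n\Big(1+\frac{2n}\eta\Big)\mathcal E(g)\le\mathcal E(g)/\theta .$$

Write $\gamma=\ln c$. The total mass of $\rho$ is $\|g\|^2$, so Lemma 4.1 yields an $(\epsilon+\gamma)$-smooth distribution $\nu$ with
$$\rho(A)\le\nu(A)\|g\|^2+\mathcal E(g)/\theta .$$

It remains to remove $\gamma$. The distribution $\nu'\propto\nu^{\epsilon/(\epsilon+\gamma)}$ is $\epsilon$-smooth. The ratio $\nu/\nu'$ is proportional to $\nu^{\gamma/(\epsilon+\gamma)}$, so it varies over the cube by a factor of at most $e^{\gamma n}\le e^{\eta/2}$. Its minimum is at most 1, since both are probability distributions. Hence $\nu(A)\le e^{\eta/2}\nu'(A)\le\kappa$. □

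**THEOREM 4.3.** *Suppose that $y\in A$ and $\operatorname{cap}(A)\le(1-\eta)\beta$. For every choice of $w$, the pollster is acquitted with probability at most $2^{-\lambda}$.*

**PROOF.** We may assume $y\in G$, since otherwise the pollster is convicted. Let $Q$ be the restriction of $P$ to rows and columns in $G$. On $G$, define $h=(1-\theta\mathbf 1_A)^{-1}$, and identify $h$ with the operator of multiplication by $h$. The operator $S=h^{1/2}Qh^{1/2}$ is self-adjoint and has nonnegative entries.

For $f\ge0$ on $G$, let $g=h^{1/2}f$, extended by zero. Then
$$\|f\|^2=\|g\|^2-\theta\sum_{u\in A}w(u)g(u)^2\ge(1-\theta)\|g\|^2.$$
Lemma 4.2 gives
$$\langle f,Sf\rangle=\|g\|^2-\mathcal E(g)\le\|f\|^2+\theta\kappa\|g\|^2\le\Lambda\|f\|^2,\qquad\text{where }\Lambda=1+\frac{\theta\kappa}{1-\theta}.$$
For general $f$ we have $|\langle f,Sf\rangle|\le\langle|f|,S|f|\rangle$. Therefore $\|S\|\le\Lambda$.

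Consider a walk $U_0=y,U_1,\dots,U_t$. Let $W=\prod_{r=1}^th(U_r)$ if the walk stays in $G$, and let $W=0$ otherwise. Since $Qh=h^{-1/2}Sh^{1/2}$,
$$\mathbb E[W]=\big((Qh)^t\mathbf 1\big)(y)=h(y)^{-1/2}\big(S^th^{1/2}\big)(y)\le\Lambda^t\left(\frac{\sum_{u\in G}w(u)h(u)}{w(y)h(y)}\right)^{1/2}.$$
Because $y\in A$, we have $h(u)\le h(y)$. Regularity gives $w(u)\le e^{\epsilon n}w(y)$, and $|G|\le2^n$. Thus
$$\mathbb E[W]\le\Lambda^te^{(1+\epsilon)n/2}.$$

Again let the path grow regardless of the verdict. Fix a stage and condition on the direction coins. The two sides of the path are independent walks from $y$, with fewer than $T$ steps in total. Acquittal at this stage requires both walks to stay in $G$ and to visit $A$ at least $R$ times in total, apart from the origin. The product of their two variables $W$ is then at least $(1-\theta)^{-R}\ge e^{\theta R}$. By Markov's inequality, this has probability at most
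$$\exp\Big((1+\epsilon)n+\frac{\theta\kappa T}{1-\theta}-\theta R\Big).\tag{2}$$

Using $\beta T=R$, $\theta\le\eta/4$, and $e^{\eta/2}\le(1-\eta/2)^{-1}$, we obtain
$$\frac{\kappa T}{1-\theta}\le\frac{(1-\eta)R}{(1-\eta/2)(1-\eta/4)}\le\frac{1-\eta}{1-3\eta/4}\,R\le(1-\eta/4)R .$$
By (1), the exponent in (2) is at most $(1+\epsilon)n-\eta^2R/(16n^2)\le-\lambda-k$. Acquittal is possible only in the $k$ stages with $2^j>R$, and $ke^{-\lambda-k}\le2^{-\lambda}$. □

For a numerical example, take $n=128$, $e^\epsilon=3/2$, $\eta=1/2$, $\beta=2^{-20}$, and $\lambda=40$. The 64 parities of Section 2.3 have capacity below $2^{-47}$, so they convict. Here $R=2^{28}$ and $T=2^{48}$. The scheme is a feasibility result, and we do not claim that these costs are practical.

## 5. EVERY RELEASE IS SAFE OR PUNISHABLE

The next theorem makes no assumption about how the release was produced.

**THEOREM 5.1.** *Let $K=1/((1-\eta)\beta)$. For every joint distribution of baits $Y\in\{0,1\}^n$ and view $Z\in\{0,1\}^m$, every $s$, and every $\delta>0$, at least one of the following holds.*

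*(a) The release is $(\epsilon,K)$-safe against size $s$ with error $\delta$.*

*(b) A randomized circuit of size $\operatorname{poly}(s,n,m,1/\eta,1/\delta)$ maps $Z$ to an accusation that convicts with probability at least $(1-\eta)\delta-2^{-\lambda}$, whatever defense is offered.*

**PROOF.** The joint laws of $(Y',Z)$ that satisfy condition 1 of Definition 2.4 form a compact convex set $\mathcal C$. Suppose that (a) fails. Then for each member of $\mathcal C$, some size-$s$ circuit, or its negation, accepts $(Y,Z)$ with probability more than $\delta$ above the probability that it accepts $(Y',Z)$. By the minimax theorem, a single mixture of these tests has advantage at least $\delta$ against all of $\mathcal C$.

Sample $\ell=O((n+m)/(\eta\delta)^2)$ tests from this mixture, with $\ell$ a power of two, and let $\phi$ be their average. By Hoeffding's inequality and a union bound over the $2^{n+m}$ inputs, some sample makes $\phi$ everywhere within $\eta\delta/2$ of the mixture. Fix that sample. For every member of $\mathcal C$,
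$$\mathbb E\,\phi(Y,Z)-\mathbb E\,\phi(Y',Z)\ge(1-\eta)\delta.\tag{3}$$

On view $z$, the hunter chooses $j$ uniformly from $\{1,\dots,\ell\}$ and submits
$$A_{z,j}=\{u:\phi(u,z)\ge j/\ell\}.$$

For the analysis, let $t(z)$ be the largest $j\in\{0,\dots,\ell\}$ with $\operatorname{cap}(A_{z,j})\ge1/K$. It exists because $A_{z,0}$ is the whole cube. Let $\nu_z$ attain the capacity of $A_{z,t(z)}$. Given $Z=z$, draw $Y'$ from $\nu_z$ conditioned on that set. This law belongs to $\mathcal C$, and $\phi(Y',Z)\ge t(Z)/\ell$ always.

Whenever $t(Z)<j\le\ell\,\phi(Y,Z)$, the accusation is true and has capacity below $1/K=(1-\eta)\beta$. This event has probability
$$\mathbb E\big(\phi(Y,Z)-t(Z)/\ell\big)_+\;\ge\;\mathbb E\,\phi(Y,Z)-\mathbb E\,\phi(Y',Z)\;\ge\;(1-\eta)\delta,$$
by (3). Theorem 4.3 now gives (b). □

The hunter never computes a capacity, and her size does not depend on $\beta$.

Some slack of order $1/\beta$ is unavoidable in any scheme. Suppose a pollster publishes its favorite of $K$ independent runs of a protected mechanism. The joint law of the data and the output is pointwise at most $K$ times the law for one run. Using the honest defense, this pollster is convicted with probability at most $K\beta$. The same bound holds if it appends $\log_2K$ arbitrary bits to one run, since a hunter could have guessed them.

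The theorem concerns baits. When the real answers are independent uniform bits and the bait positions are uniformly random, the baits are distributed exactly as a random set of $n$ real respondents. The guarantee then applies to such a set as well.

## 6. LIMITS ON FURTHER IMPROVEMENT

### 6.1 The Capacity Threshold

Consider any indictment rule. For a hunter's trial strategy $\alpha$, let $\phi_\alpha(y)$ be the infimum, over all defenses, of the probability of conviction when the baits are $y$.

Call the rule *neutral* if, for every $\alpha$ and every mask $\sigma$, some strategy $\alpha^\sigma$ satisfies $\phi_{\alpha^\sigma}(y)=\phi_\alpha(y\oplus\sigma)$ for all $y$. Guessing audits, adaptive or not, are neutral, since the hunter can flip her guesses and the bits revealed to her. Say that the rule has *level $\beta_0$* if a pollster running any $\epsilon$-differentially private mechanism can keep its probability of conviction at most $\beta_0$ against every hunter.

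**PROPOSITION 6.1.** *A neutral rule of level $\beta_0$ satisfies $\operatorname{cap}(\{y:\phi_\alpha(y)\ge\tau\})\le\beta_0/\tau$ for all $\alpha$ and all $\tau>0$.*

**PROOF.** Let $\nu$ be an $\epsilon$-smooth distribution. The mechanism that draws $U\sim\nu$ and publishes $\sigma=y\oplus U$ is $\epsilon$-differentially private. A hunter who responds with $\alpha^\sigma$ wins with probability at least $\mathbb E\,\phi_\alpha(U)$. This expectation is therefore at most $\beta_0$, and Markov's inequality completes the proof. □

Such a rule of level $\beta$ can thus convict with probability $1-2^{-\lambda}$ throughout a set only if the set has capacity at most $\beta/(1-2^{-\lambda})$. Theorem 4.3 reaches $(1-\eta)\beta$.

The proposition also lets us simulate other audits. Suppose $\phi_\alpha$ is the acceptance probability of an efficient randomized test that the hunter can construct, as in a guessing audit with an efficient guesser. She takes the majority of this test over $O(n+\lambda)$ sampled coin strings. Except with probability $2^{-\lambda}$, the result is an accusation with
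$$\{\phi_\alpha\ge2/3\}\subseteq A\subseteq\{\phi_\alpha\ge1/3\},$$
and hence $\operatorname{cap}(A)\le3\beta_0$. If the original audit convicts with probability at least $1-\delta$, then $\Pr[\phi_\alpha(Y)<2/3]\le3\delta$. Our scheme with $\eta=1/2$ and $\beta\ge6\beta_0$ then convicts with probability at least $1-3\delta-2^{1-\lambda}$.

### 6.2 The Length of a Trial

The indictment of Golle et al. has both strict polynomial running time and negligible error. We show that a scheme which closes the gap cannot retain both, either with black-box accusations or under a cryptographic assumption.

The assumption is the existence of *extremely lossy functions*, which Zhandry [2016] constructs from the exponential hardness of the Decisional Diffie–Hellman problem. These are efficiently sampled and evaluated functions on $\{0,1\}^n$. They have an injective mode and, for each $r$, a mode with image size at most $r$; both properties hold with overwhelming probability. For every polynomial time bound and inverse-polynomial advantage, there is a polynomial $r$ for which the two modes cannot be distinguished within that time with that advantage.

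Call a pollster *silent* if it releases nothing. A silent pollster is honest.

**THEOREM 6.2.** *Fix any scheme and a hunter $H$, and let $D$ be the defense used by a silent pollster. Suppose that a pollster who makes the leak described below, and then defends with $D$, is convicted by $H$ with probability at least $1/2$.*

*(a) Let the leak be an oracle for the predicate "$u=y$", which the hunter makes available at trial. If $H$, $D$, and the judge make at most $q\ge1$ queries to it in total, then a hunter who supplies her own oracle convicts a silent pollster with probability at least $1/(16q)$.*

*(b) Let the leak be $(f,f(y))$, where $f$ is an extremely lossy function in injective mode. If all parties run in fixed polynomial time in $n$, then an efficient hunter convicts a silent pollster with probability at least $1/\operatorname{poly}(n)$.*

**PROOF.** (a) Let $p\in(1/(4q),1/(2q)]$ be a power of two. The hunter chooses a random set $B$ in which membership is pairwise independent with probability $p$, and runs $H$ with an oracle for $B$.

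Fix $y$ and all other coins so that the run with the oracle for $\{y\}$ convicts. The run with $B$ is identical if $y\in B$ and no other point queried in that run lies in $B$. This has probability at least $p(1-qp)\ge1/(8q)$. Averaging over $y$ and the coins proves (a).

(b) The whole experiment is a polynomial-time test of $f$. For a suitable polynomial $r$ and large $n$, in lossy mode it therefore both convicts and has image size at most $r$ with probability at least $1/4$.

Fix an $f$ with image size at most $r$. Let $p_v=\Pr[f(y)=v]$, and let $c_v\le p_v$ be the probability that $f(y)=v$ and $H$ wins when given $(f,v)$.

The framing hunter samples a lossy $f$ and an independent uniform $y'$, and runs $H$ on $(f,f(y'))$. For the fixed $f$, she wins with probability at least
$$\sum_vp_vc_v\;\ge\;\sum_vc_v^2\;\ge\;\frac1r\Big(\sum_vc_v\Big)^2.$$
Averaging over $f$ with Jensen's inequality gives at least $1/(16r)$. □

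Both leaks yield the true accusation $\{y\}$, which our scheme punishes as soon as $p_\epsilon^n\le(1-\eta)\beta$. Our trial evaluates the accusation at most $R/\beta$ times, which is within a factor $O(R)$ of the bound in (a). It avoids (b) because the honest defense is polynomial only in expectation. By contrast, (b) applies to every polynomial-time guessing audit with negligible error, including adaptive ones.

## 7. CONCLUSION

With ideal baits, arbitrary accusations and a random-walk defense leave no release both unsafe and unpunishable. The privacy parameter that the scheme enforces is the same one under which it protects explicit mechanisms. The price is a trial whose worst-case length grows as $1/\beta$, and Section 6.2 shows that a price of this kind must be paid.

One restriction remains that the scheme of Golle et al. does not have: our honest pollster must be able to compute its likelihood. We do not know whether every efficiently samplable private mechanism has an efficient defense in a scheme of equal power. It would also be useful to reduce the cubic dependence of $R$ on $n$, and to support repeated indictments on the same poll.
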